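# A Short Proof of the Coverage Theorem for Multi-Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

How many Boolean concepts can a single algorithm learn from $m$ random examples? Almuallim and Dietterich bounded this number, the *coverage*, from above, and showed that their Multi-Balls algorithm meets the bound up to a constant factor in the sample size. This paper gives short, self-contained proofs of both results at full strength. The analysis of Multi-Balls reduces to the mean of one three-valued random variable, and the upper bound reduces to one injection. The proofs also remove a restriction from the upper bound and show that Multi-Balls can afford more balls than its original parameters allow.

## 1 Introduction

In the PAC model [Valiant 84], one usually names a class of concepts and asks how many examples it requires. Dietterich [Dietterich 89] proposed fixing the number of examples and counting the concepts learned instead. Almuallim and Dietterich [Almuallim and Dietterich 92, 94] developed this proposal and addressed two questions:

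1. How large can the coverage of an algorithm be?
2. Does some algorithm come close to this limit?

Their main theorem [Almuallim and Dietterich 94, Theorem 5] answers the second question. The Multi-Balls algorithm fixes many well-separated concepts, called centers, and outputs the one that best fits the sample. The theorem says that it learns a full ball of concepts around each center. Their Theorems 1 and 2 supply the upper bound against which this performance is measured. We know of no later proof of the main theorem.

Most of the work in the original proof goes into bounding the chance that a wrong center fits the sample at least as well as the right one. That argument passes to a worst-case configuration and conditions on the number of examples that separate the two centers. It then splits a double binomial sum at an adjustable threshold, uses Hoeffding's inequality twice, and balances the two resulting terms.

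All of these steps can be omitted. If the accuracy is $\epsilon$ and the centers differ on at least a fraction $\alpha$ of the domain, we penalize a center by the factor $2\epsilon/\alpha$ for each mistake. One line of arithmetic then gives a stronger estimate than the original. For the upper bound, we pad the sample to $m$ distinct points, which removes the need to compare binomial sums for samples with different numbers of repetitions.

The tools are classical. Bounding a tail by an exponential moment is the method of Bernstein and Chernoff [Chernoff 52], and multiplicative penalties for mistakes are familiar from [Littlestone and Warmuth 94]. The closest relatives of our Lemma 1 are the Bhattacharyya bound on confusing two codewords (see [Gallager 68]) and the analysis of empirical risk minimization through exponential moments of the excess loss (e.g., [Mehta and Williamson 14]). The greedy choice of centers is from [Gilbert 52], and the counting behind the upper bound is from [Dietterich 89]. The algorithm, and the plan of combining a packing with a union bound, are due to Almuallim and Dietterich. Our contribution is the shorter derivation. No cited result is assumed in the proofs.

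## 2 Definitions and Notation

Let $U=\{0,1\}^n$ and $N=2^n$. A *concept* is a function $c:U\to\{0,1\}$. We write $err(c,h)$ for the fraction of $U$ on which $c$ and $h$ differ, and call $N\cdot err(c,h)$ their *distance*. A *sample* $S$ of $c$ consists of $m\ge1$ independent uniform points of $U$, labeled by $c$. We write $dis(S,h)$ for the number of these examples that $h$ gets wrong, counting repetitions.

Fix $0<\epsilon,\delta<1$. As in the original paper, $\epsilon N$ is taken to be an integer. An algorithm $L$, which maps samples to concepts, *learns* $c$ if $err(c,L(S))\le\epsilon$ with probability at least $1-\delta$. Its *coverage* is the number of such $c$.

Let $Ball(h,p)=\{c: err(c,h)\le p\}$. A ball with $p=\epsilon$ has size

$$V=\sum_{i=0}^{\epsilon N}\binom Ni .$$

With $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, we have the standard estimate

$$|Ball(h,p)|\le 2^{H(p)N}\qquad(0<p\le\tfrac12). \tag{1}$$

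To see this, flip each value of $h$ independently with probability $p$. Each concept at distance $i\le pN$ results with probability $p^i(1-p)^{N-i}\ge 2^{-H(p)N}$, and these probabilities sum to at most 1.

## 3 Upper Bound on Coverage

A concept can be recovered from the labels the learner saw together with a list of the learner's mistakes elsewhere. When the learner succeeds, the list is short. This gives Theorems 1 and 2 of [Almuallim and Dietterich 94], with the assumption $m\le(1-2\epsilon)N$ of the former relaxed to $m\le N$.

**Theorem 1** *For $m\le N$, every learning algorithm has coverage at most*

$$\frac{2^m}{1-\delta}\sum_{i=0}^{\epsilon N}\binom{N-m}{i}.$$

*If $\epsilon<\frac14$ and $m<\frac N4$, this is at most*

$$\frac{2^{(1-\epsilon\log_2e)m+1}}{1-\delta}\binom N{\epsilon N}\le\frac{2^{(1-1.44\epsilon)m+1+H(\epsilon)N}}{1-\delta}.$$

**Proof:** Fix the sequence of sample points, and choose a set $T\subseteq U$ of exactly $m$ points containing all of them. The values of $c$ on $T$ determine the output $h$. Hence $c$ is determined by these values and the set $\{x\notin T: c(x)\ne h(x)\}$. If the algorithm succeeds on $c$, this set has at most $\epsilon N$ elements. So for each sequence of points, the algorithm succeeds on at most $2^m\sum_{i\le\epsilon N}\binom{N-m}i$ concepts. Averaging over the sequence gives the first bound, since each learned concept contributes at least $1-\delta$ to the average.

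For $\epsilon<\frac14$ and $m<\frac N4$, consecutive terms of the sum have ratio $(N-m-i+1)/i>2$. The sum is therefore at most

$$2\binom{N-m}{\epsilon N}=2\binom N{\epsilon N}\prod_{j=0}^{\epsilon N-1}\Big(1-\frac m{N-j}\Big)\le2e^{-\epsilon m}\binom N{\epsilon N}.$$

The last bound of the theorem follows from (1) and $\log_2e>1.44$. □

Since the count holds for every sequence of points, the theorem also applies to sampling without replacement.

## 4 The Multi-Balls Learning Algorithm

Suppose the target $c$ lies near a center $h$, and let $g$ be another center, far from $h$. Wherever $g$ and $h$ differ, exactly one of them is wrong, and it can only rarely be $h$. We should therefore expect $g$ to make more mistakes on the sample. The first lemma makes this precise, and the second supplies the centers.

**Lemma 1** *Let $0<2\epsilon<\alpha$, and suppose that $err(c,h)\le\epsilon$ and $err(g,h)\ge\alpha$. For a sample $S$ of $c$ of size $m$,*

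$$Pr[\,dis(S,g)\le dis(S,h)\,]\le e^{-\gamma m},\qquad\text{where}\quad\gamma=\gamma(\alpha)=\frac{(\alpha-2\epsilon)^2}{2\alpha}.$$

**Proof:** Put $t=2\epsilon/\alpha<1$ and $W=t^{\,dis(S,g)-dis(S,h)}$. The event in question is $W\ge1$, so its probability is at most $E[W]$.

On one example, let $a$ be the probability that only $h$ is wrong, and $b$ the probability that only $g$ is wrong. Then $a\le\epsilon$ and $a+b\ge\alpha$, so $a/t\le\alpha/2$ and $b\ge\alpha-\epsilon$. Now $W$ is a product of $m$ independent factors, one per example, each with mean

$$(1-a-b)+\frac at+bt\;=\;1-(1-t)\Big(b-\frac at\Big)\;\le\;1-\Big(1-\frac{2\epsilon}\alpha\Big)\Big(\frac\alpha2-\epsilon\Big)\;=\;1-\gamma .$$

Thus $E[W]\le(1-\gamma)^m\le e^{-\gamma m}$. □

**Lemma 2** [Gilbert 52] *For $0<\alpha\le\frac12$, there are at least $2^{(1-H(\alpha))N}$ concepts with pairwise distances greater than $\alpha N$.*

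**Proof:** Keep choosing a concept outside $Ball(h,\alpha)$ for all previously chosen $h$. When this becomes impossible, the balls cover all $2^N$ concepts, and by (1) each covers at most $2^{H(\alpha)N}$. □

To state the main theorem exactly, we recall the original parameters.

**Definition:** For $0<\epsilon<\frac14$ and $2\epsilon\le\alpha\le\frac12$, put

$$u=\frac{(\alpha-2\epsilon)^2}{8\alpha^3},\qquad\beta=1+u-\sqrt{(1+u)^2-1},\qquad\lambda(\alpha)=2(1-\beta)^2\alpha^2 .$$

For $\theta>0$, let $\hat\alpha\in(2\epsilon,\frac12)$ solve

$$1-H(\alpha)=\theta\,\lambda(\alpha)\log_2e, \tag{2}$$

and set $\rho(\theta,\epsilon)=(1-H(\hat\alpha))/\theta$. □

A solution exists by continuity: both sides of (2) are nonnegative, only the right side vanishes at $\alpha=2\epsilon$, and only the left side vanishes at $\alpha=\frac12$. The proof below works for any solution, and the Appendix shows that there is only one.

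We need just one property of $\lambda$. The number $\beta$ is the smaller root of $(1-x)^2=2ux$, whose roots are positive with product 1. Hence $\beta\le1$, and

$$\lambda=4u\alpha^2\beta=\beta\gamma\le\gamma. \tag{3}$$

The algorithm is shown in Figure 1. Its centers depend only on $n,m,\epsilon$ and $\delta$.

> **Algorithm Multi-Balls** $(S,\epsilon,\delta)$
>
> 1. Take $\alpha\in(2\epsilon,\frac12)$ solving (2) with $\theta=m/N$.
> 2. Set $k=\lfloor\frac\delta2\,2^{(1-H(\alpha))N}\rfloor$.
> 3. Fix $k$ centers with pairwise distances at least $\lceil\alpha N\rceil$.
> 4. Output any center $h$ that minimizes $dis(S,h)$.

Figure 1: The Algorithm of Almuallim and Dietterich. If $k=0$, any concept may be output.

**Theorem 2** [Almuallim and Dietterich 94, Theorem 5] *Let $0<\epsilon<\frac14$ and $0<\delta<1$. The centers required in Step 3 exist. However they are chosen, and however ties are broken, Multi-Balls has coverage at least*

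$$\left\lfloor\frac\delta2\,2^{\rho(m/2^n,\,\epsilon)\,m}\right\rfloor\sum_{i=0}^{\epsilon2^n}\binom{2^n}i .$$

**Proof:** Lemma 2 supplies the centers. By the definition of $\rho$, followed by (2) and (3),

$$2^{\rho m}=2^{(1-H(\alpha))N}=e^{\lambda m}\le e^{\gamma m}.$$

So the claimed bound equals $kV$, and $k\le\delta e^{\gamma m}$.

Let $c\in Ball(h,\epsilon)$ for a center $h$. By Lemma 1, the probability that some other center fits the sample at least as well as $h$ is at most $ke^{-\gamma m}\le\delta$. Otherwise the output is $h$, so $c$ is learned. The $k$ balls are disjoint because $\alpha>2\epsilon$, and so they contain $kV$ concepts. □

## 5 Discussion

**The constant factor.** The two theorems give the near-optimality of Multi-Balls. By Theorem 1, an algorithm with $m_0\le N$ examples has coverage at most $xV$, where $x=2^{m_0}/(1-\delta)$. For $m\le N$, the Appendix gives $\rho(m/N,\epsilon)\ge\rho(1,\epsilon)>0$. Since $\lfloor2x\rfloor\ge x$, Multi-Balls attains coverage $xV$ for every $m\le N$ with

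$$m\ \ge\ \frac1{\rho(1,\epsilon)}\Big(m_0+\log_2\frac4{\delta(1-\delta)}\Big).$$

**The role of $\beta$.** For one rival center, the original analysis gives the bound

$$e^{-2(1-\beta)^2\alpha^2m}+e^{-\beta\gamma m},$$

where $\beta\in(0,1)$ marks the point at which the double sum is split. The formula for $\beta$ in Section 4 comes from equating these two terms. The bound $e^{-\gamma m}$ of Lemma 1 is smaller than the second term alone, so we need $\beta$ only to match the original statement.

Indeed, the proof of Theorem 2 gives coverage at least $kV$ for any $\alpha\in(2\epsilon,\frac12)$ and any integer

$$0\le k\le\min\{\,2^{(1-H(\alpha))N},\ \delta e^{\gamma m}\,\}.$$

For a numerical comparison, let $\epsilon\le0.05$ and $m\le N/4$. In this range Almuallim and Dietterich obtain $\lfloor\frac\delta2\,2^{0.094m}\rfloor$ balls. Taking $\alpha=0.385$ gives $1-H(\alpha)>0.038$ and $\gamma\log_2e>0.152$, so the same decision rule can learn $\lfloor\delta\,2^{0.152m}\rfloor$ balls.

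## 6 Conclusion

The coverage theorem for Multi-Balls follows from a greedy packing, a union bound, and the mean of a three-valued random variable. The accompanying upper bound follows from describing a concept by $m$ of its values and the learner's remaining mistakes. These arguments narrow the gap between the coefficients of $m$ in the two bounds, though they do not close it. A natural next step is to use the whole distribution of distances between centers, since the proof above uses only the smallest.

## Appendix

The following fact is not used in the proofs of Theorems 1 and 2.

**Lemma 3** *For $0<\epsilon<\frac14$ and $\theta>0$, Equation (2) has only one solution in $(2\epsilon,\frac12)$. Moreover, $\rho(\theta,\epsilon)$ is positive and decreasing in $\theta$.*

**Proof:** On this interval $0<\beta<1$, so $\lambda>0$. By (3) and the definition of $\lambda$,

$$\frac\lambda\gamma+\frac{\sqrt{\lambda/2}}\alpha=\beta+(1-\beta)=1 .$$

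Both denominators increase strictly with $\alpha$, so $\lambda$ must do the same. Since $1-H(\alpha)$ is positive and decreasing, the ratio $(1-H(\alpha))/\lambda(\alpha)$ decreases strictly. Equation (2) sets this ratio equal to $\theta\log_2e$. Hence $\hat\alpha$ is unique and decreases with $\theta$, and so does $\rho=\lambda(\hat\alpha)\log_2e>0$. □
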